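# A Computational Converse for Learning Semantic Languages with Parity Composition, under the LPN Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skill-text graph models explain emergence in language models by assuming that a skill is learned from a text in which it is the only novel skill. We ask whether another algorithm could learn from much less data. We consider $n$ binary skills and texts labelled by the noisy parity of their skills. Skill counts are Poisson given an arbitrary random context, mean lengths are $n^{o(1)}$, and very frequent skills carry little mass. We assume that learning parity with noise (LPN) in dimension $m$ is $2^{\omega(\sqrt m)}$-hard. We prove that one density evolution recursion then determines, up to a factor $n^{o(1)}$, how many texts a polynomial-time learner needs for each skill, whenever this number is polynomial. The 1-skill learner attains the bound. So does stochastic gradient descent on a product model, when there are $n^{o(1)}$ contexts. As consequences, we obtain emergence thresholds and scaling exponents that bind all efficient learners. For languages with a single context, we also show that learnability from $N=n^{\Theta(1)}$ texts limits the semantic entropy of a text to $(\frac12+o(1))\ln^2N$ nats, and that attaining this limit forces Zipf's law.

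**Index Terms:** Emergence of capabilities, scaling laws, density evolution, learning parity with noise, semantic compression, Zipf's law.

## I. Introduction

The error of a large language model often falls as a power of the size of its training set [1], while some capabilities appear abruptly [2]. Arora and Goyal [3] studied such effects on a bipartite graph of skills and texts. Liao, Chang and Hong [4] added a training process. Their *1-skill learner* acquires a skill from a text whose other skills are known, in the manner of a peeling decoder, and density evolution shows a sudden drop in its error. Nayak and Varshney [5] used the same rule to derive compute-optimal scaling.

These theories prescribe the learner. They leave open whether a threshold belongs to the language or only to the rule. A learner could instead combine many texts that it does not yet understand, and with unlimited computation this can save a polynomial factor of data. What is missing is a converse for efficient learners.

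Gradient methods are known to benefit from staircase structure [6], sparse examples [7], easy-to-hard data [8] and power-law frequencies [9]. The last of these is the closest in subject, as it separates uniform from power-law sampling in a skill-composition task. The lower bounds in these works concern gradient or statistical query algorithms, and they do not give the optimal exponent for general frequencies. In cryptography, Jain, Lin and Saha [10] and Bangachev, Bresler, Tiegel and Vaikuntanathan [11] reduce dense noisy linear equations to sparse ones. They treat uniformly random supports that are all large, and so do not locate a threshold in the number of examples. Our reduction builds on theirs.

We prove a converse for languages whose skills compose by parity. The results below use the sampling assumptions (A1)–(A3) of Section II and polynomially many training texts. All lower bounds assume the subexponential hardness of LPN.

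(i) **The 1-Skill Learner Has the Optimal Exponent:** A recursion assigns to every budget $M$ a set of skills $K(M)$. Fix $\delta>0$. From $N$ texts, the 1-skill learner acquires $K(Nn^{-\delta})$, and no efficient learner predicts any skill outside $K(Nn^{\delta})$ with advantage above $n^{-\delta/2}$ (Theorem 8). The result covers unequal frequencies and arbitrary mixtures of topics.

(ii) **Gradient Descent Attains It:** With $n^{o(1)}$ contexts, one pass of stochastic gradient descent on a product model achieves the same guarantee, without filtering or ordering the data (Theorem 6).

(iii) **Emergence Is Computational:** In the uniform model of [4] with $c=\Theta(\log n)$ skills per text, efficient learning starts at $e^{(1+o(1))c}$ texts per skill. With unlimited computation, a constant number per skill gives small error. Under near-exponential LPN, the same holds for $\log\log n\ll c=O(\log n)$ (Theorem 11). For a two-regime Zipf law, we find the optimal scaling exponent and the location of its jump (Corollary 13).

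(iv) **Zipf's Law Achieves Capacity:** Among single-context languages that are efficiently learnable from $N=n^{\Theta(1)}$ texts, the largest semantic entropy is $(\frac12+o(1))\ln^2N$, and only asymptotically Zipfian frequencies reach it (Theorem 14).

Section II sets up the model, and Section III analyzes the learners. Section IV proves the converse. Sections V and VI apply it to scaling laws and semantic compression. Section VII lists what remains open.

## II. Semantic Languages

### A. Parity Languages

To compare algorithms, we must specify what a text tells the learner.

**Definition 1 (Parity Language).** Each skill $s\in\mathcal S=\{1,\dots,n\}$ has a hidden value $\theta_s\in\mathbb F_2$. A *text* $t$ is a finite sequence of skills. Let $a_s(t)$ be the number of occurrences of $s$ in $t$, and let $\phi(t)=\{s:a_s(t)>0\}$. The *answer* of $t$ is $\langle a(t),\theta\rangle \bmod 2$.

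The learner sees the skills in each text and has to learn their values.

### B. Learning by Sampling

The vector $\theta$ is uniform. The learner receives $N\le n^{O(1)}$ independent texts. Each is labelled with its answer plus an independent Bernoulli($\eta$) bit, where $\eta\in(0,\frac12)$ is fixed. We write $\rho=1-2\eta$ and make three assumptions.

**(A1)** (Poisson texts) Each text draws a *context* $\Lambda\in\mathbb R_+^n$ from an arbitrary law. Its length is Poisson with mean $\Lambda(\mathcal S)$, where $\Lambda(X)=\sum_{s\in X}\Lambda_s$. Each position independently holds $s$ with probability $\Lambda_s/\Lambda(\mathcal S)$. Thus, given $\Lambda$, the counts $a_s$ are independent Poisson variables with means $\Lambda_s$.

**(A2)** (Moderate length) Almost surely $\Lambda(\mathcal S)\le B$, where $1\le B=n^{o(1)}$.

**(A3)** (No dominant head) For every $\varepsilon>0$ there is $\mu>0$ such that, for all large $n$ and almost surely,
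$$\sum_{s:\ \Lambda_s>n^{-\mu}}\Lambda_s\le\varepsilon\ln n .$$

The basic model of [4] is $\Lambda_s\equiv c/n$, and its multi-class model has finitely many contexts. Zipf frequencies $\Lambda_s=A/s$, with $A$ constant, also satisfy the assumptions.

We call a quantity *negligible* if it is $n^{-\omega(1)}$. We use the following Chernoff bounds. If $X$ is Poisson, or a sum of independent variables in $[0,1]$, then
$$\mathsf P(X\ge j)\le (e\,\mathsf EX/j)^j,\qquad \mathsf P\big(X\le(1-\vartheta)\mathsf EX\big)\le e^{-\vartheta^2\mathsf EX/2}.\tag{1}$$
The first bound is at most $2^{-j}$ when $j\ge6\,\mathsf EX$. In particular, a text is longer than $B'=6B+\ln^2n$ with negligible probability.

### C. Efficient Learners

**Definition 2 (Efficient Learner).** An *efficient learner* is a family of randomized circuits of size $n^{O(1)}$ that reads the training set and a test text and outputs a bit. Texts longer than $B'$ may be truncated. The circuits may depend on the law of $\Lambda$. The *testing error* is the probability that the output differs from the answer of a fresh text.

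This includes every network of polynomial size and precision that is trained for polynomially many steps.

An LPN sample in dimension $m$ is a pair $(b,\langle b,\sigma\rangle+\xi)$. Here $b\in\mathbb F_2^m$ is uniform, $\xi$ is Bernoulli($\eta$), and the uniform secret $\sigma$ is shared by all samples. LPN is *$\Gamma(m)$-hard* if, for all large $m$, no circuit of size $\Gamma(m)$ distinguishes such samples from uniform ones with advantage above $1/\Gamma(m)$.

**(H1)** LPN is $2^{C\sqrt m}$-hard for every constant $C$.

**(H2)** LPN is $2^{C m/\log m}$-hard for some constant $C>0$.

Hardness at the level (H1) is assumed, for example, in [12]. The stronger (H2) says that the algorithm of [13] is essentially optimal. We use (H2) only to widen the range of Theorem 11.

## III. Abstract Learners

### A. Density Evolution

For a set $K$ of known skills and $s\notin K$, let
$$f(s\mid K)=\mathsf E\big[\Lambda_s\,e^{-\Lambda(\mathcal S\setminus K)}\big].$$
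This is the probability that a text has exactly one occurrence outside $K$ and that this occurrence is $s$. It increases with $K$.

**Definition 3 (Closure).** For $M>0$, put $K_0(M)=\emptyset$ and
$$K_{i+1}(M)=K_i(M)\cup\{s\notin K_i(M):\ M f(s\mid K_i(M))\ge1\}.\tag{2}$$
Let $K(M)$ be the limit, and let $\epsilon(M)=\mathsf P(\phi(t)\not\subseteq K(M))$ for a fresh text $t$.

In the density evolution of [4], a skill stays novel with probability $e^{-Nf}$. Recursion (2) rounds this probability to 0 or 1.

Call $K$ *$M$-closed* if $Mf(s\mid K)<1$ for all $s\notin K$. By monotonicity of $f$ and induction on $i$, the set $K(M)$ is the smallest $M$-closed set.

### B. 1-Skill Learner

Since labels are noisy, we let the learner of [4] vote. Put $L=\lceil\ln^2n\rceil$. Whenever an unlearned skill $s$ is the only novel occurrence in $L$ training texts, the learner subtracts the known values from those labels and sets $\hat\theta_s$ by majority. It stops when no such skill remains.

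**Proposition 4.** Assume (A1) and $N\ge2LM$. Except with negligible probability, the 1-skill learner correctly learns every skill in $K(M)$.

*Proof.* Let $s\in K_{i+1}(M)\setminus K_i(M)$. The number of texts whose only occurrence outside $K_i(M)$ is $s$ is binomial with mean at least $2L$. By (1), it is at least $L$ except with probability $e^{-L/4}$. If this holds for all $s\in K(M)$, induction on $i$ shows that the learner cannot stop before it has covered $K(M)$.

The order of the skills and the voting texts do not depend on the labels. A first wrong estimate therefore requires at least half of $L$ specified noise bits to equal 1. By Hoeffding's inequality and a union bound, this has probability at most $ne^{-\rho^2L/2}$. ∎

### C. Gradient Learner

We next allow skills to be partially learned. Product models of composition are also studied in [9].

**Definition 5 (Gradient Learner).** The learner has weights $w\in[-1,1]^n$, initially zero, and computes $F_w(t)=\prod_sw_s^{a_s(t)}$, with $0^0=1$. For each training pair $(t,y)$ in turn, it takes a gradient step of size $\gamma$ on the loss $1-(-1)^yF_w(t)$ and clips the weights to $[-1,1]$. It predicts 0 exactly when $F_w(t)>0$.

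Set
$$\beta=\frac{\rho}{10B},\qquad \kappa=2B\ln^2n,\qquad \gamma=\frac\beta\kappa,\qquad T=\Big\lceil\frac{4M\kappa}{\beta\rho}\Big\rceil .$$

**Theorem 6.** Assume (A1) and (A2), and let $M\ge1$.

(i) If $N\ge IT$, then, except with negligible probability, the final weights satisfy $(-1)^{\theta_s}w_s\ge\frac12$ for all $s\in K_I(M)$.

(ii) If $\Lambda$ takes at most $J$ values, then $K(M)\subseteq K_I(eM)$ for $I=\lfloor JB\rfloor+1$.

Hence $O(JB^3M\ln^2n)$ texts suffice to learn $K(M)$.

*Proof.* (i) Put $z_s=(-1)^{\theta_s}w_s$ and $h=1/(2B)$. A text with noise bit $\xi$ adds $\gamma G_s$ to $z_s$ before clipping, where
$$G_s=(-1)^\xi a_sz_s^{a_s-1}\prod_{r\ne s}z_r^{a_r},\qquad |G_s|\le a_s .$$
Suppose that all $z_r\ge-h$, and let $u=\sum_r\Lambda_r(1-z_r)$. The Poisson generating function gives $\mathsf E[G_s\mid\Lambda]=\rho\Lambda_se^{-u}$ and
$$\mathsf E[G_s^2e^{\beta a_s}\mid\Lambda]=e^\beta\Lambda_s(1+\Lambda_sz_s^2e^\beta)\,e^{\Lambda_sz_s^2(e^\beta-1)}\,e^{-u+\sum_r\Lambda_r(z_r^2-z_r)}\le10B\Lambda_se^{-u}.$$
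The inequality uses $z_r^2-z_r\le2h$ and $\beta\le1/(10B)$. Since $e^{-x}\le1-x+\frac12x^2e^{|x|}$, we obtain
$$\mathsf E\,e^{-\beta G_s}\le1-\tfrac12\beta\rho\,\mathsf E[\Lambda_se^{-u}].\tag{3}$$
If also $z_r\ge1-h$ on a set $K$, then $u\le\Lambda(\mathcal S\setminus K)+\frac12$. In that case $\mathsf E[\Lambda_se^{-u}]\ge\frac12f(s\mid K)$ for $s\notin K$.

Write $K_i=K_i(M)$. Say that training is *on schedule* at step $j$ if $z_s\ge-h$ for all $s$, and $z_s\ge1-h$ for all $s\in K_{\lfloor j/T\rfloor}$.

Fix $s$ and let $V=e^{\kappa(1-z_s)}$. After a step, including clipping, the new value of $V$ is at most $1+Ve^{-\beta G_s}$. Let $X_j$ be the value of $V$ at step $j$ if all earlier steps were on schedule, and 0 otherwise. By (3),
$$\mathsf EX_{j+1}\le(1-d_j)\,\mathsf EX_j+1 .$$
Here $d_j=\beta\rho/(4M)$ if $s\in K_{\lfloor j/T\rfloor+1}\setminus K_{\lfloor j/T\rfloor}$, and $d_j=0$ otherwise.

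As $X_0=e^\kappa$, we always have $\mathsf EX_j\le e^\kappa+N$. Once $s\in K_{\lfloor j/T\rfloor}$, the choice of $T$ gives $\mathsf EX_j\le1+N$. A first violation of the schedule by $s$ at step $j$ requires $X_j>e^{\kappa(1+h)}$, or else $s\in K_{\lfloor j/T\rfloor}$ and $X_j>e^{\kappa h}$. By Markov's inequality, it has probability at most $(1+N)e^{-\ln^2n}$. A union bound over $s$ and $j$ proves (i).

(ii) Now write $K_i=K_i(eM)$. The sum of $\Lambda(\mathcal S\setminus K_i)$ over the $J$ contexts lies in $[0,JB]$ and is nonincreasing in $i$. So for some $i\le JB$, it drops by at most 1 between $K_i$ and $K_{i+1}$. For $s\notin K_{i+1}$ we then have $f(s\mid K_{i+1})\le ef(s\mid K_i)<1/M$. Thus $K_{i+1}$ is $M$-closed and contains $K(M)$. ∎

### D. Unlimited Computation

For comparison, we record a standard bound.

**Proposition 7.** For any law of the texts, a vector $\hat\theta$ that fits the most labels has testing error $O(n/N)$.

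*Proof.* Suppose that $\theta'$ answers a fresh text wrongly with probability $d$. By the Chernoff bound, it fits as many labels as $\theta$ with probability at most $\big(1-d(1-2\sqrt{\eta(1-\eta)})\big)^N$. Take a union bound over the $2^n$ candidates and integrate the resulting tail in $d$. ∎

## IV. The Converse

**Theorem 8.** Assume (A1)–(A3) and $N\le n^{O(1)}$, and fix $\delta\in(0,1)$.

(i) Except with negligible probability, the 1-skill learner learns $K(Nn^{-\delta})$. Its testing error is at most $\epsilon(Nn^{-\delta})+n^{-\omega(1)}$. The same holds for the gradient learner if $\Lambda$ takes $n^{o(1)}$ values.

(ii) Assume (H1), and fix an efficient learner. For all large $n$, the following holds for every text $t^*$ of length at most $B'$. If some skill outside $K(Nn^{\delta})$ occurs in $t^*$ an odd number of times, then
$$\mathsf P(\text{the learner answers }t^*\text{ correctly})\le\tfrac12+n^{-\delta/2}.$$
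The testing error is at least $(\frac14-o(1))\,\epsilon(Nn^\delta)-n^{-\omega(1)}$.

Part (i) follows from Proposition 4 and Theorem 6.

The idea of part (ii) is as follows. By a Poisson tail bound, texts with a small multiple of $\ln n$ novel occurrences are not much more common than texts with only one. When the 1-skill learner is stuck, such texts therefore touch few novel skills, and we can give those skills away. Every other text has $\Omega(\log n)$ novel occurrences with $\Omega(\log n)$ bits of entropy each. This is enough to carry an LPN sample of dimension $\Omega(\log^2n)$.

### A. Hiding LPN Samples in Texts

The linear embedding, the random shift of the secret and the Vandermonde matrix below come from [10], [11]. We use the matrix over an extension field and adapt the sampling to unequal frequencies that change from text to text.

Fix $\nu\in(0,\frac15)$ and an integer $k=k(n)\to\infty$ with $k=n^{o(1)}$. An *exposure* of the unlabelled training texts discloses a set $Z\subseteq\mathcal S$ and declares some texts *open*. It discloses all texts in full, except for $3k$ marked positions in each open text. Given the exposure, the marked positions must be independent, and those of text $t$ must have a common law $\pi_t$.

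An exposure is *good* if no text is longer than $B'$ and the following hold.

**(E1)** Every text that is not open has all its skills in $Z$.

**(E2)** Every open text satisfies $\max_s\pi_t(s)\le n^{-5\nu}$ and $\pi_t(Z)\le n^{-\nu}/4$.

**Lemma 9.** Let $m=k\lfloor\nu\log_2n\rfloor$, and consider an exposure that is good except with negligible probability. Fix an efficient learner and a text $t^*$ in which $s^*$ occurs an odd number of times. Then there is a circuit of size $n^{O(1)}$ whose advantage $\Delta$ against LPN in dimension $m$ satisfies
$$\mathsf P(\text{the learner answers }t^*\text{ correctly})\le\tfrac12+\tfrac12\mathsf P(s^*\in Z)+\Delta+n^{-\omega(1)}.$$
The size bound and the negligible term do not depend on $t^*$.

*Proof.* Let $\mathbb F$ be the field with $Q=2^{\lfloor\nu\log_2n\rfloor}$ elements, and identify $\mathbb F^k$ linearly with $\mathbb F_2^m$. Put $\vartheta=n^{-\nu}$. The distinguisher first samples an exposure. It *aborts*, and outputs a fair coin, if the exposure is not good, if $s^*\in Z$, or if Step 1 or 2 fails.

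*Step 1: cells.* Give each skill an independent uniform pair $(x_s,g_s)\in\mathbb F^2$, and let
$$C(x,g)=\{s\notin Z\cup\{s^*\}:(x_s,g_s)=(x,g)\}.$$
For an open text $t$, the mass $\pi_t(C(x,g))$ is a sum of independent terms in $[0,n^{-5\nu}]$. By (E2), its mean is at least $(1-\vartheta/2)/Q^2$. By (1),
$$\pi_t(C(x,g))\ge(1-\vartheta)/Q^2\tag{4}$$
except with probability $e^{-n^\nu/16}$. So (4) holds for all open texts and all cells, except with negligible probability.

Let $\pi'_t$ be the law obtained by choosing a uniform cell and then a skill from $\pi_t$ conditioned on that cell. By (4), we can write $\pi_t=(1-\vartheta)\pi_t'+\vartheta\pi_t''$ for some law $\pi_t''$.

*Step 2: pivots.* At each marked position, choose between $\pi_t'$ and $\pi_t''$ with these weights. If $\pi_t'$ is chosen, draw only the coordinate $x$ of the cell. The position is a *pivot* if it uses $\pi'_t$ and its $x$ has not been drawn earlier in this text.

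Given the past, a position fails to be a pivot with probability at most $\vartheta+3k/Q\le n^{-\nu/2}$. So a text has fewer than $k$ pivots with probability at most $2^{3k}n^{-\nu k}$. This is negligible because $k\to\infty$.

Keep the first $k$ pivots, whose coordinates $x^{(1)},\dots,x^{(k)}$ are distinct, and fill in all other marked positions. To complete the text with its correct law, it remains to draw independent uniform $g^{(1)},\dots,g^{(k)}\in\mathbb F$ and then a skill from each cell $C(x^{(i)},g^{(i)})$.

*Step 3: embedding.* Define vectors in $\mathbb F^k$ by
$$v_s=0\ \ (s\in Z),\qquad v_s=g_s\,(1,x_s,\dots,x_s^{k-1})\ \ (s\notin Z\cup\{s^*\}),\qquad v_{s^*}=\sum_{s\ne s^*}a_s(t^*)v_s .$$
Put $v(t)=\sum_sa_s(t)v_s$. Then $v(t^*)=0$, since $a_{s^*}(t^*)$ is odd. By (E1), $v(t)=0$ for every text that is not open. For an open text,
$$v(t)=v^{0}+\sum_{i=1}^kg^{(i)}\big(1,x^{(i)},\dots,(x^{(i)})^{k-1}\big),$$
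where $v^0$ is already determined. The Vandermonde matrix is invertible, so $(g^{(i)})_i\mapsto v(t)$ is a bijection of $\mathbb F^k$.

For each open text, take a new input sample $(b_t,l_t)$ and choose the $g^{(i)}$ so that $v(t)=b_t$. Since $b_t$ is uniform and independent of all earlier choices, the texts have exactly their correct law.

Draw a uniform $\tau\in\mathbb F_2^n$. Label each open text with $l_t+\langle a(t),\tau\rangle$. Label each other text with $\langle a(t),\tau\rangle$ plus fresh noise. Run the learner, and output 1 if its answer to $t^*$ equals $\langle a(t^*),\tau\rangle$.

*Step 4: analysis.* Suppose that the input is LPN with secret $\sigma$, and put $\theta_s=\tau_s+\langle v_s,\sigma\rangle$. Because of $\tau$, the vector $\theta$ is uniform and independent of the texts and the noise. Every label equals $\langle a(t),\theta\rangle$ plus independent noise, and $\langle a(t^*),\theta\rangle=\langle a(t^*),\tau\rangle$. Thus the output is 1 with probability at least $\mathsf P(\text{correct})-\frac12\mathsf P(\text{abort})$.

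Suppose instead that the input is uniform. The labels of open texts are then fair coins independent of $\tau$, and the other labels involve $\tau$ only on $Z$. Unless we abort, $\tau_{s^*}$ is independent of everything that the learner sees. Thus the output is 1 with probability exactly $\frac12$.

Finally, all random choices can be made before reading the input. This includes drawing one skill for each pivot and each possible $g\in\mathbb F$. By averaging, we can fix these choices without reducing the advantage. The remaining computation consists of linear algebra, table lookups and the learner, so it has polynomial size. ∎

### B. Proof of Theorem 8(ii)

Let $K=K(Nn^\delta)$ and $N\le n^D$, with $D\ge1$ constant. Choose $\mu\le\delta$ in (A3) for $\varepsilon=\delta/8$, and set
$$\nu=\frac\mu{10},\qquad \zeta=\frac{\delta}{8(D+2)},\qquad k=\Big\lfloor\frac{\delta\ln n}{24\ln(1/\zeta)}\Big\rfloor .$$
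In context $\Lambda$, call $s$ *light* if $s\notin K$ and $\Lambda_s\le n^{-\mu}$. The total intensity $W$ of the light skills satisfies
$$W\ge\Lambda(\mathcal S\setminus K)-\tfrac\delta8\ln n .\tag{5}$$
Call a text *short* if it has fewer than $3k$ light occurrences.

*Short texts rarely contain a given novel skill.* The number of light occurrences is Poisson with mean $W$, and $\zeta^{-3k}\le n^{\delta/8}$. Hence
$$\mathsf P(\text{short}\mid\Lambda)\le\zeta^{-3k}e^{-(1-\zeta)W}\le n^{\delta/4}\big(e^{-W}+n^{-D-2}\big).$$
For the last step, consider $W\le(D+2)\ln n$ and $W>(D+2)\ln n$ separately.

For a Poisson count, $\mathsf E[a_s\mathbf 1_{\rm short}\mid\Lambda]$ equals $\Lambda_s$ times the probability that the text is short after one more $s$ is added. Adding an occurrence cannot make a text short. Using (5) and the fact that $K$ is $Nn^\delta$-closed, we obtain, for every $s\notin K$ and all large $n$,
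$$N\,\mathsf E[a_s\mathbf 1_{\rm short}]\le Nn^{3\delta/8}f(s\mid K)+Bn^{\delta/4-2}\le n^{-\delta/2}.\tag{6}$$

*The exposure.* Disclose the contexts and the positions of the light occurrences. Let the open texts be those that are not short, and mark the first $3k$ light positions of each. Disclose everything else. Then $\pi_t$ is the context of $t$, restricted to its light skills and normalized.

Let $Z$ consist of $K$ and all skills in short texts. Then (E1) holds. By (6), $\mathsf P(s^*\in Z)\le n^{-\delta/2}$ for each $s^*\notin K$.

We check (E2). A text with $W<n^{-\mu/2}$ is open with probability at most $W^{3k}$, which is negligible. So fix a text $t$ and condition on a context for it with $W\ge n^{-\mu/2}$. Then $\max_s\pi_t(s)\le n^{-\mu/2}=n^{-5\nu}$.

If $t$ is open and all lengths are at most $B'$, then $\pi_t(Z)\le\sum_{t'\ne t}X_{t'}$, where
$$X_{t'}=\mathbf 1\{t'\text{ is short and has length at most }B'\}\sum_sa_s(t')\pi_t(s).$$
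These variables are independent and at most $B'n^{-5\nu}$. Since $\pi_t$ vanishes on $K$, their total mean is at most $n^{-\delta/2}$ by (6). By (1), their sum exceeds $n^{-\nu}/4$ with probability at most $2^{-n^{4\nu}/(4B')}$. A union bound over $t$ shows that the exposure is good except with negligible probability.

*Conclusion.* Apply Lemma 9. As $m=\Theta(\log^2n)$, the circuit has size $2^{O(\sqrt m)}$, and (H1) makes $\Delta$ negligible. This proves the bound for $t^*$.

Now take a fresh text that contains a skill outside $K$. Condition on its context and on the smallest such skill $s$. The count $a_s$ is odd with conditional probability $(1+e^{-\Lambda_s})/2\ge\frac12$. The bound on the testing error follows. ∎

**Remark 10.**

(a) *Some condition like (A3) is needed.* Give intensity 1 to $C\lceil\log_2n\rceil$ skills and intensity 0 to the rest. Then $K(M)$ is empty for $M<n^C$. Yet exhaustive search takes polynomial time and has error $o(1)$ after $\ln^2n$ texts.

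(b) *Composition may depend on order.* Let the values lie in a fixed finite group of even order, such as $S_5$, and let the answer be their ordered product. Replace each label by a uniform element with a fixed probability in $(0,1)$. Proposition 4 holds with plurality votes. For the converse, draw the values from a subgroup of order two. Labels outside the subgroup are independent of $\theta$ and can be simulated, while labels inside it are noisy parities. Under (H1) at the resulting noise rate, the same sets $K(M)$ therefore govern the worst case over $\theta$.

## V. Emergence and Scaling Laws

### A. Uniform Frequencies

Take $\Lambda_s\equiv c/n$ and $R=N/n$, as in [4]. With $u$ denoting the mean number of novel skills per text, the fixed-point equation of [4] reads $R=e^u\ln(c/u)/c$. For large $c$, its jump is at $R\sim e^{c-1}/c^2$. We show that no efficient learner improves the exponent.

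**Theorem 11.** Let $c/\ln\ln n\to\infty$, $c=O(\log n)$ and $N\le n^{O(1)}$. Fix $\delta\in(0,1)$.

(i) If $R\ge e^{(1+\delta)c}$, the 1-skill learner and the gradient learner have negligible testing error.

(ii) Assume (H2), or only (H1) if $c=\Theta(\log n)$. If $R\le e^{(1-\delta)c}$, every efficient learner has testing error at least $\frac12-o(1)$.

By contrast, Proposition 7 gives error $O(1/R)$ with unlimited computation.

*Proof.* For (i), we have $K_1(ne^c/c)=\mathcal S$. The overheads in Proposition 4 and Theorem 6(i) are powers of $\ln n$, and hence are $e^{o(c)}$.

For (ii), fix $b\in(0,\delta/4]$, and put $k=\lfloor\delta bc/12\rfloor$ and $\nu=1/6$. Start with $Z=\emptyset$. While some text has between 1 and $3k-1$ occurrences outside $Z$, add the skills of the first such text to $Z$. At the end, declare open every text with an occurrence outside $Z$, and mark its first $3k$ such positions.

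Replacing occurrences outside the final $Z$ by other skills outside $Z$ changes no step of this process. So this is an exposure, with $\pi_t$ uniform on $\mathcal S\setminus Z$.

Suppose that $|Z|$ reaches $bn$. At the first such moment, $Z$ has at most $2bn$ elements and contains all the skills of at least $j=\lceil bn/(3k)\rceil$ texts. For a fixed set of at most $2bn$ skills, the expected number of texts lying inside it is at most $Ne^{-(1-2b)c}\le ne^{-\delta c/2}$. By (1), it contains $j$ texts with probability at most
$$\big(3ek\,e^{-\delta c/2}/b\big)^j\le e^{-\delta cj/4}\le e^{-n}$$
for large $n$. A union bound over $2^n$ sets gives $|Z|<bn$, except with negligible probability.

The exposure is therefore good except with negligible probability, and $\mathsf P(s^*\in Z)\le b+o(1)$ by symmetry. In Lemma 9 we have $m=\Theta(c\log n)$, so the assumed hardness gives $\Delta=o(1)$. A fresh text has a skill of odd count with probability $1-o(1)$. Since $b$ is arbitrary, (ii) follows. ∎

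### B. Unequal Frequencies

Suppose that there is a single context $\lambda_1\ge\dots\ge\lambda_n>0$. Define the *price* of skill $s$ by
$$M_s=\max_{r\le s}\ \frac1{\lambda_r}\exp\Big(\sum_{i\ge r}\lambda_i\Big).\tag{7}$$

**Proposition 12.** $K(M)=\{s:M_s\le M\}$.

*Proof.* The $r$th term in (7) is $1/f(r\mid\{1,\dots,r-1\})$. By induction on $r$, every $M$-closed set contains $\{s:M_s\le M\}$. This set is itself $M$-closed, because its first missing skill has the largest value of $f$ among all missing skills. ∎

By Theorem 8, a skill of polynomial price requires $M_sn^{\pm o(1)}$ texts. The factor $1/\lambda_r$ is the cost of meeting a skill at all. The exponential factor is the cost of meeting it apart from the rarer skills.

Word frequencies are often described by two power laws [14]. Accordingly, fix $A>0$ and $\alpha>1$, and let
$$\lambda_s=A/s\quad(s\le n_0),\qquad \lambda_s=An_0^{\alpha-1}s^{-\alpha}\quad(n_0<s\le n).$$
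Take $N=\lfloor n_0^x\rfloor$ and $n=\lfloor n_0^D\rfloor$, where $x>0$ and $D>\max(x,1)$ are fixed and $n_0\to\infty$.

**Corollary 13.** Assume (H1), and let $x^*=\max(1,A)$.

(i) If $x<x^*$, every efficient learner has testing error at least $\frac12-o(1)$.

(ii) If $x>x^*$, the optimal testing error of efficient learners is $(n_0/N)^{1-1/\alpha+o(1)}$. The 1-skill learner and the gradient learner attain it.

(iii) With unlimited computation, the error is $O\big((n_0/N)^{1-1/\alpha}\big)$ for every $x>1$.

*Proof.* Assumptions (A2) and (A3) hold because $\lambda_s\le A/s$. From (7),
$$M_s\asymp n_0^As^{\max(1-A,\,0)}\quad(s\le n_0),\qquad M_s\asymp\max(n_0^{x^*},1/\lambda_s)\quad(s>n_0).$$
If $x<x^*$ and $\delta$ is small, then $K(Nn^\delta)\subseteq\{s\le n_0^{1-\delta'}\}$ for some $\delta'>0$. The remaining intensity tends to infinity, so a fresh text has a novel skill of odd count with probability $1-o(1)$. Theorem 8(ii) gives (i).

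If $n_0^{x^*}\ll M\ll n$, then $K(M)$ has size $s_M\asymp n_0(M/n_0)^{1/\alpha}$. Hence
$$\epsilon(M)\asymp(n_0/s_M)^{\alpha-1}\asymp(n_0/M)^{1-1/\alpha}.$$
Theorem 8, with $\delta$ arbitrarily small, gives (ii).

For (iii), keep only the texts that use the first $\lceil n_0(N/n_0)^{1/\alpha}\rceil$ skills. A text uses some other skill with probability $O((n_0/N)^{1-1/\alpha})$. Apply Proposition 7 to the retained skills. ∎

The power law itself is familiar from models with one skill per text [15], [16]. Composition adds a delay when $A>1$. For $n_0\ll N\ll n_0^A$ on the polynomial scale, the data suffice to follow the power law, but every efficient learner stays at chance. At $x=A$, the optimal efficient error falls from $\frac12$ to $n_0^{-(A-1)(1-1/\alpha)+o(1)}$.

## VI. Application to Semantic Compression

In [4], a text is compressed by encoding only $\phi(t)$. The limiting rate of such a code is the *semantic entropy* $H=H(\phi(t))$, which we measure in nats. We now ask how large $H$ can be if the language must remain learnable. Zipf's law has classical derivations from coding cost [17]. Here it arises from learnability.

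**Theorem 14.** Assume (H1). Consider single-context languages satisfying (A1)–(A3), and let $N=n^{\Theta(1)}$.

(i) If an efficient learner has testing error at most $\frac13$ for all large $n$, then $H\le(\frac12+o(1))\ln^2N$.

(ii) If in addition $H=(\frac12+o(1))\ln^2N$, then for every fixed $y\in(0,1)$,
$$\sum_{s:\ \lambda_s<N^{-y}}\lambda_s=(1-y+o(1))\ln N,\qquad \#\{s:\lambda_s\ge N^{-y}\}=N^{y+o(1)}.$$

(iii) Unconditionally, the language $\lambda_s=1/s$ is efficiently learned with negligible error from $N=\Theta(n\ln^2n)$ texts, and it has $H=(\frac12+o(1))\ln^2N$.

*Proof.* Fix $\delta\in(0,1)$, and put $M=Nn^\delta$ and $K=K(M)$. By Theorem 8(ii), a fresh text has a skill of odd count outside $K$ with probability at most $\frac23+o(1)$. Thus
$$\prod_{s\notin K}\frac{1+e^{-2\lambda_s}}2\ge\frac14 .$$
A factor with $\lambda_s\le1$ is at most $e^{-\lambda_s/3}$. So the skills outside $K$ with $\lambda_s\le1$ have total intensity at most 5.

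For $x\ge0$, let $U(x)=\sum_{s:\lambda_s<e^{-x}}\lambda_s$. If the first index $r$ in this sum lies in $K$, then (7) gives $U(x)\le\ln(M\lambda_r)\le\ln M-x$. Otherwise no index in the sum lies in $K$. Hence
$$U(x)\le\max(\ln M-x,0)+5,\qquad U(x)\le ne^{-x}.\tag{8}$$
Together with (A3), this shows that $\sum_s\lambda_s=O(\log n)$.

The events $\{s\in\phi(t)\}$ are independent, and each has entropy $\lambda_s\max(\ln(1/\lambda_s),0)+O(\lambda_s)$. Therefore
$$H=\int_0^\infty U(x)\,dx+O(\log n)\le\tfrac12\ln^2M+O(\log n).$$
Letting $\delta\to0$ proves (i).

For (ii), put $F_n(y)=U(y\ln N)/\ln N$. By (8), we have $F_n(y)\le\max(1-y,0)+o(1)$ uniformly, and the integral of $F_n$ beyond a fixed constant tends to zero. By hypothesis, $\int_0^\infty F_n\to\frac12$. So $F_n\to\max(1-y,0)$ in $L^1$. As each $F_n$ is monotone, the convergence is also pointwise on $(0,1)$.

For fixed $\varepsilon\in(0,y)$, the skills with $N^{-y}\le\lambda_s<N^{-y+\varepsilon}$ then have total intensity $(\varepsilon+o(1))\ln N$. There are thus at least $N^{y-\varepsilon}$ of them. Conversely, at most $O(N^y\log n)$ skills have $\lambda_s\ge N^{-y}$.

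For (iii), equation (7) gives $M_n=O(n)$, so Proposition 4 applies. Also $H=\sum_{s\le n}(\ln s)/s+O(\log n)=\frac12\ln^2n+O(\log n)$. ∎

For comparison, uniform frequencies with $c=A\ln n$ have $H\sim A\ln^2n$ and require $n^{1+A+o(1)}$ texts. Since $A/(1+A)^2\le\frac14$, they reach at most half of this capacity.

## VII. Conclusions and Future Directions

For parity languages satisfying (A1)–(A3), and under subexponential LPN, the rule of learning one skill at a time has the best data exponent of any efficient algorithm. Its thresholds are therefore properties of the language on the polynomial scale. Several questions remain open.

(i) **Constant text length:** Our converse determines exponents. It does not show that the exact threshold of [4] is a computational barrier when $c$ is constant.

(ii) **Architectures:** The converse applies to transformers, but we prove a matching gradient guarantee only for the product model.

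(iii) **Latent skills:** Our learner sees which skills occur in a text. Encoding them in efficiently generated tokens preserves the converse, but may make the bound harder to attain.

(iv) **Other composition rules:** For rules such as addition over the reals, a learner can gain from texts with many novel skills. It would be useful to classify the rules for which recursion (2) is optimal.
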